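\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Mb}{\mathcal{M}_b}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Est}{\mathcal{C}}
\newcommand{\UR}{\mathit{UR}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}

\begin{document}

\title{A Short Proof of the C-detectability Criteria\\ for Bounded Petri Nets with\\ Acyclic Unobservable Subnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C-detectability asks whether observing a system removes the confusion between its crucial states and all other states. For bounded, deadlock-free labeled Petri nets with an acyclic unobservable subnet, Lan, Tong, Guo and Seatzu characterized its four variants by the cycles in the observer of the basis reachability graph. In this paper we give a short, self-contained proof of the four criteria. It uses only a topological order of the unobservable transitions and the pigeonhole principle. Deadlock-freeness is needed only for the strong criterion. The other three need the convention, left implicit in the original, that every unobservable transition has at least one arc; without it they are false.
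\end{abstract}

\begin{IEEEkeywords}
Discrete event systems, labeled Petri nets, basis markings, C-detectability.
\end{IEEEkeywords}

\section{Introduction}

When only some events of a discrete event system can be seen, an observation usually leaves several candidates for the current state. Detectability properties describe whether, and how often, this uncertainty disappears as the system evolves.

Shu, Lin and Ying \cite{SLY} introduced strong and weak detectability of finite automata, with their periodic versions, and expressed all four through the loops of the observer. Shu and Lin \cite{SL} treated nondeterministic automata and a relaxation in which only specified pairs of states must be told apart. The complexity of these problems is studied in \cite{Zhang17,BM}. Zhang \cite{Zhang21} verifies the strong periodic properties in the presence of deadlocks and unobservable loops.

For general labeled Petri nets, Masopust and Yin \cite{MY} proved weak detectability undecidable. For bounded nets with an acyclic unobservable subnet, Tong, Lan and Guo \cite{TLG} verify detectability on the \emph{basis reachability graph} (BRG), which is often far smaller than the reachability graph. Lan, Tong, Guo and Seatzu \cite{LTGS} introduced C-detectability, where only a set of crucial markings has to be recognized. Their main result \cite[Theorems 4.13, 4.15, 4.17 and 4.18]{LTGS} characterizes its four variants by the cycles in the observer of the BRG. The verifier nets of \cite{VN} and the detectors of \cite{Det} avoid the observer, but address only the two strong forms of ordinary detectability.

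The proof in \cite{LTGS} starts from the basis marking theorem, quoted from \cite{CGPS}, and passes through five further propositions. It contains three separate two-way arguments, each of which factors an infinite observation around the powers of a cycle word. We prove the same criteria more directly.
\begin{itemize}
\item No factorization of an arbitrary infinite observation is needed. If the observer has $q$ states, any $q+1$ positions on a path yield a cycle. The four criteria correspond to four choices of these positions, and their converses come from repeating a cycle.
\item No result on Petri nets or automata is quoted. What we need about unobservable transitions follows from one ordering of them. One induction then links the observer to the net, including the fact that observation may begin at any reachable marking.
\end{itemize}
We also prove two facts that \cite{LTGS} takes for granted: an observer cycle is realized by an infinite firing sequence, and an infinite firing sequence has an infinite observation. The second holds exactly when no unobservable transition is isolated. This convention therefore appears in three of the four criteria, and Section~\ref{sec:isolated} settles the remaining case.

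The ingredients are classical, and the contribution is the short route through them. Lemma~\ref{lem:order}(1) is the state equation theorem for acyclic nets \cite{Murata}, whose usual proof also fires an earliest transition first \cite[Proposition 2.5]{WW}. The postponement step in Proposition~\ref{prop:estimate} is the idea underlying basis markings \cite{CGS,CGPS,MTLG}. The form of the cycle conditions goes back to \cite{SLY}, and pigeonhole arguments on observers are standard in the work cited above.

Sections~\ref{sec:pre} and~\ref{sec:def} contain only definitions. The proof is in Section~\ref{sec:ver}, and Section~\ref{sec:con} closes the paper.

\section{Preliminaries and Background}\label{sec:pre}

Our notation follows \cite{LTGS}.

\subsection{Automata}

Consider a nondeterministic finite automaton with states $X$, events $E$ and transition function $f:X\times E\to 2^X$. For $S\subseteq X$ and $w\in E^*$, let $f(S,w)$ be the set of last states of the paths labeled $w$ that start in $S$. The \emph{observer} with initial state $\hat X_0\subseteq X$ has the nonempty sets $f(\hat X_0,w)$ as states. Its transitions are $\delta(\hat X,e)=f(\hat X,e)$, defined when this set is nonempty. Thus $w$ labels an observer path from $\hat X_0$ iff $f(\hat X_0,w)\ne\emptyset$, and this path is unique and ends in $f(\hat X_0,w)$.

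The state at \emph{position} $i\geq0$ of a path is the one reached after $i$ edges. A \emph{cycle} is a closed path with at least one edge in which only the first and last states coincide. The states on a cycle count as reachable from it.

\subsection{Petri Nets}

A \emph{Petri net} $N=(P,T,\Pre,\Post)$ has finite sets $P$ of places and $T$ of transitions, arc weights $\Pre,\Post:P\times T\to\mathbb N$, and incidence matrix $C=\Post-\Pre$. A place $p$ is an \emph{input} of $t$ if $\Pre(p,t)>0$ and an \emph{output} of $t$ if $\Post(p,t)>0$. A transition with neither is \emph{isolated}.

A \emph{marking} is a vector $M\in\mathbb N^P$. If $M\ge \Pre(\cdot,t)$, then $t$ is \emph{enabled} at $M$, and firing it gives $M+C(\cdot,t)$. The notation $M[\sigma\rangle M'$ means that $\sigma\in T^*$ can be fired from $M$ and leads to $M'$.

A \emph{labeled Petri net} (LPN) system $G=(N,M_0,E,\ell)$ adds an initial marking $M_0$ and a labeling $\ell:T\to E\cup\{\eps\}$, applied to sequences letter by letter. Let $R(N,M_0)$ be the set of markings reachable from $M_0$. The system is \emph{bounded} if this set is finite, and \emph{deadlock-free} if each of its members enables a transition.

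The transitions labeled by the empty word $\eps$ are \emph{unobservable} and form the set $T_u$. Deleting all other transitions leaves the \emph{$T_u$-induced subnet}, with incidence matrix $C_u$. It is \emph{acyclic} if its arcs form no directed cycle. For $\tau\in T_u^*$, the vector $\pi(\tau)\in\mathbb N^{T_u}$ counts the occurrences of each transition. We write $\UR(M)$ for the set of all $M'$ with $M[\tau\rangle M'$ for some $\tau\in T_u^*$, and $\UR(S)=\bigcup_{M\in S}\UR(M)$. Note that $S\subseteq\UR(S)$.

\subsection{Basis Markings}

\begin{definition}
Let $t$ be observable. An \emph{explanation} of $t$ at $M$ is a sequence $\tau\in T_u^*$ such that $\tau t$ can be fired from $M$. It is \emph{minimal} if no explanation $\tau'$ has $\pi(\tau')\le\pi(\tau)$ and $\pi(\tau')\ne\pi(\tau)$. If $\tau$ is minimal and $M[\tau t\rangle M'$, we speak of a \emph{basis step} from $M$ to $M'$ with label $\ell(t)$. The set $\Mb$ of \emph{basis markings} consists of $M_0$ and all markings obtained from it by successive basis steps. \hfill$\diamond$
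\end{definition}

\section{C-Detectability}\label{sec:def}

Throughout the paper, $G$ is bounded, its $T_u$-induced subnet is acyclic, and $\Mc\subseteq R(N,M_0)$ is an arbitrary set of \emph{crucial markings}.

Observation may begin at any reachable marking. Accordingly, $L^\omega(G)$ is the set of infinite sequences that can be fired from some reachable marking, and
\[
\begin{aligned}
\Est(w)=\{M\mid{}&\exists M'\in R(N,M_0),\ \exists\sigma\in T^*:\\
&M'[\sigma\rangle M,\ \ell(\sigma)=w\}.
\end{aligned}
\]
A word $w\in E^*$ is an \emph{observation} if $\Est(w)\neq\emptyset$. We call an observation \emph{decisive} if
\[
\Est(w)\cap\Mc=\emptyset\quad\text{or}\quad|\Est(w)|=1 .
\]
Definitions 3.2, 3.4, 3.6 and 3.8 of \cite{LTGS} can now be stated together.

\begin{definition}\label{def:det}
For $K\in\mathbb N$, a sequence $\sigma\in L^\omega(G)$ is
\begin{itemize}
\item \emph{$K$-settled} if $\ell(\sigma')$ is decisive for every finite prefix $\sigma'$ of $\sigma$ with $|\ell(\sigma')|\ge K$;
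\item \emph{$K$-recurrent} if every finite prefix $\sigma'$ of $\sigma$ extends to a finite prefix $\sigma'\sigma''$ of $\sigma$ such that $|\ell(\sigma'')|<K$ and $\ell(\sigma'\sigma'')$ is decisive.
\end{itemize}
The system is \emph{strongly} (resp., \emph{weakly}) \emph{C-detectable} if, for some $K$, every (resp., some) $\sigma\in L^\omega(G)$ is $K$-settled. It is \emph{periodically strongly} (resp., \emph{periodically weakly}) \emph{C-detectable} if, for some $K$, every (resp., some) $\sigma\in L^\omega(G)$ is $K$-recurrent. \hfill$\diamond$
\end{definition}

\section{Verifying C-Detectability}\label{sec:ver}

\subsection{The BRG and Its Observer}

The BRG is the finite automaton $B=(\Mb,E,f,M_0)$ whose edges are the basis steps. Each state $M$ carries two bits:
\[
\begin{aligned}
\alpha(M)=1&\iff \UR(M)\cap\Mc\ne\emptyset,\\
\beta(M)=1&\iff |\UR(M)|>1 .
\end{aligned}
\]
We identify $M$ with the triple $(M,\alpha(M),\beta(M))$ used in \cite{LTGS}. Let $B_o=(\mathcal X,E,\delta,\hat X_0,\mathcal X_m)$ be the observer of $B$ with $\hat X_0=\Mb$. A state $\hat X$ is \emph{marked}, that is, $\hat X\in\mathcal X_m$, if $\alpha$ vanishes on $\hat X$ or if $\hat X=\{M\}$ with $\beta(M)=0$.

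By acyclicity, we can order $T_u$ linearly so that
\begin{quote}
$(*)$ an unobservable transition that puts tokens into an input place of $t\in T_u$ is strictly earlier than $t$.
\end{quote}

\begin{lemma}\label{lem:order}\mbox{}
\begin{enumerate}
\item If $M$ and $M'$ are markings and $M'=M+C_u y$ with $y\in\mathbb N^{T_u}$, then $M'\in\UR(M)$.
\item If no unobservable transition is isolated, then $\ell(\sigma)$ is infinite for every $\sigma\in L^\omega(G)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) List each $t\in T_u$ exactly $y(t)$ times, in increasing order, and fire the list from $M$. Suppose that $\tilde M$ has been reached, $t$ is next, and $p$ is an input of $t$. The unfired part of the list has total effect $M'-\tilde M$. It takes at least $\Pre(p,t)$ tokens from $p$ and, by $(*)$, adds none. Hence $\tilde M(p)\ge M'(p)+\Pre(p,t)\geq\Pre(p,t)$. So $t$ is enabled, and the whole list fires.

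2) Otherwise only unobservable transitions occur infinitely often in $\sigma$. Let $t$ be the earliest one that does. By $(*)$, an input place of $t$ would gain finitely many tokens and lose infinitely many, so $t$ has none. Then $t$ has an output place and can be fired forever from $M_0$, contrary to boundedness.
\end{IEEEproof}

\begin{proposition}\label{prop:estimate}
For every $w\in E^*$,
\[
\Est(w)=\UR\bigl(f(\Mb,w)\bigr).
\]
\end{proposition}

\begin{IEEEproof}
The inclusion $\supseteq$ holds because basis markings are reachable and each edge of $B$ comes from a firing sequence with the same label.

For the converse, we show by induction on $|\sigma|$ that
\begin{equation}\label{eq:ind}
M_0[\sigma\rangle M\ \Longrightarrow\ M\in\UR\bigl(f(\{M_0\},\ell(\sigma))\bigr).
\end{equation}
This is true for $\sigma=\eps$ and is preserved by appending an unobservable transition. Now let $M[t\rangle M'$ with $t$ observable. By induction, $M_b[\tau\rangle M$ for some $M_b\in f(\{M_0\},\ell(\sigma))$ and $\tau\in T_u^*$. Thus $\tau$ explains $t$ at $M_b$. A shortest explanation $\tau'$ with $\pi(\tau')\le\pi(\tau)$ is minimal, so $M_b[\tau't\rangle M_b'$ with $M_b'\in f(\{M_0\},\ell(\sigma t))$. Since
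\[
M'=M_b'+C_u\bigl(\pi(\tau)-\pi(\tau')\bigr),
\]
Lemma~\ref{lem:order}(1) gives $M'\in\UR(M_b')$. This proves \eqref{eq:ind}.

Any $M\in\Est(w)$ is reached from $M_0$ by a sequence labeled $uw$ for some $u\in E^*$. Apply \eqref{eq:ind} and note that $f(\{M_0\},uw)\subseteq f(\Mb,w)$.
\end{IEEEproof}

In words, the unobservable firings that $t$ does not need can wait until $t$ has fired.

\begin{corollary}\label{cor:marked}
The observations are exactly the labels of the finite paths of $B_o$ from $\hat X_0$. An observation is decisive iff its path ends in a marked state.
\end{corollary}

\begin{IEEEproof}
Let $S=f(\Mb,w)$, so that $\Est(w)=\UR(S)\supseteq S$. This set is nonempty iff $S$ is. It misses $\Mc$ iff $\alpha$ vanishes on $S$. It is a singleton iff $S=\{M\}$ with $\beta(M)=0$.
\end{IEEEproof}

\begin{example}\label{ex:net}
A single token moves between places $p_1$ and $p_2$, starting in $p_1$; we name a marking by the place holding the token. An unobservable transition $t_1$ moves it from $p_1$ to $p_2$. A transition $t_2$ labeled $a$ moves it back, and a transition $t_3$ labeled $b$ takes it from $p_2$ and returns it there. Then $\Mb=\{p_1,p_2\}$. From every state of $B_o$, the event $a$ leads to $\{p_1\}$ and $b$ leads to $\{p_2\}$. For $\Mc=\{p_1\}$, only $\{p_2\}$ is marked.

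Here $\delta(\hat X_0,a)=\{p_1\}$, whereas $\Mb\cap\Est(a)=\{p_1,p_2\}$. So the identity $\delta(\hat X_0,w)=\Mb\cap\Est(w)$, used in \cite[Section IV-A]{LTGS}, can fail. Proposition~\ref{prop:estimate} makes it unnecessary. \hfill$\diamond$
\end{example}

\subsection{Proof of the Four Criteria}

\begin{definition}
A cycle of $B_o$ is \emph{unambiguous} if all its states are marked, \emph{semi-unambiguous} if at least one is, and \emph{ambiguous} if none is. \hfill$\diamond$
\end{definition}

If $\sigma\in L^\omega(G)$ and $\ell(\sigma)$ is infinite, then by Corollary~\ref{cor:marked} $\ell(\sigma)$ labels a unique infinite path of $B_o$ from $\hat X_0$. We call it the \emph{run} of $\sigma$. Let $q=|\mathcal X|$.

\begin{lemma}\label{lem:cycle}\mbox{}
\begin{enumerate}
\item Choose any $q+1$ positions on a path of $B_o$. The state at one of them lies on a cycle whose states all occur between the first and last chosen positions, inclusive.
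\item For every cycle $\gamma$ of $B_o$ there is $\sigma_\gamma\in L^\omega(G)$ whose run reaches $\gamma$ and then goes around it forever.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Two chosen positions $i<j$ carry the same state $\hat X$. Among the nonempty paths from $\hat X$ to itself that use only states at positions $i,\dots,j$, a shortest one is a cycle.

2) Let $u$ lead from $\hat X_0$ to a state of $\gamma$, let $v$ label one round of $\gamma$ from that state, and let $n=|\Mb|$. As $f(\Mb,uv^n)\neq\emptyset$, some path of $B$ is labeled $uv^n$. Two of its $n+1$ states after $u,uv,\dots,uv^n$ coincide. Repeating the segment between them gives an infinite path of $B$ labeled $uvvv\cdots$. Replace each edge by its firing sequence.
\end{IEEEproof}

\begin{theorem}[Criteria of \cite{LTGS}]\label{thm:main}
Let $G$ be a bounded LPN system with an acyclic $T_u$-induced subnet, and let $\Mc\subseteq R(N,M_0)$. If $G$ is deadlock-free, then
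\begin{enumerate}
\item[1)] $G$ is strongly C-detectable iff every state of $B_o$ reachable from a cycle is marked.
\end{enumerate}
If no unobservable transition is isolated, then, whether or not $G$ is deadlock-free,
\begin{enumerate}
\item[2)] $G$ is weakly C-detectable iff some cycle of $B_o$ is unambiguous;
\item[3)] $G$ is periodically strongly C-detectable iff every cycle of $B_o$ is semi-unambiguous;
\item[4)] $G$ is periodically weakly C-detectable iff some cycle of $B_o$ is semi-unambiguous.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Without deadlocks, every finite firing sequence extends to an infinite one. By Corollary~\ref{cor:marked}, strong C-detectability therefore says that all sufficiently long finite paths from $\hat X_0$ end in marked states.

(If) A path with at least $q$ edges meets a cycle, by Lemma~\ref{lem:cycle}(1) at positions $0,\dots,q$. Hence its last state is marked.

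(Only if) A state reachable from a cycle ends arbitrarily long paths from $\hat X_0$, obtained by repeating the cycle. Hence it is marked.

In the other three statements, every $\sigma\in L^\omega(G)$ has a run, by Lemma~\ref{lem:order}(2). By Corollary~\ref{cor:marked}, $\sigma$ is $K$-settled iff its run is marked at all positions $i\ge K$, and $K$-recurrent iff any $K$ consecutive positions of its run include a marked one.

2) (If) For an unambiguous cycle $\gamma$, the run of $\sigma_\gamma$ is marked from some position on.

(Only if) On the run of a $K$-settled sequence, Lemma~\ref{lem:cycle}(1) at positions $K,\dots,K+q$ gives an unambiguous cycle.

3) (If) By Lemma~\ref{lem:cycle}(1), $q+1$ consecutive unmarked positions would give an ambiguous cycle. So every sequence is $(q+1)$-recurrent.

(Only if) For an ambiguous cycle $\gamma$, the run of $\sigma_\gamma$ is unmarked from some position on, so $\sigma_\gamma$ is not $K$-recurrent for any $K$.

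4) (If) For a semi-unambiguous cycle $\gamma$, the run of $\sigma_\gamma$ meets a marked state in every round, so $\sigma_\gamma$ is $K$-recurrent for large $K$.

(Only if) The run of a $K$-recurrent sequence has infinitely many marked positions. Lemma~\ref{lem:cycle}(1) at any $q+1$ of them gives a semi-unambiguous cycle.
\end{IEEEproof}

\begin{example}
In Example~\ref{ex:net}, the loop $b$ at $\{p_2\}$ is unambiguous and the loop $a$ at $\{p_1\}$ is ambiguous. The system therefore has both weak properties and neither strong one. \hfill$\diamond$
\end{example}

\subsection{Isolated Unobservable Transitions}\label{sec:isolated}

In \cite[Section III]{LTGS}, acyclicity is taken to ensure that an observable transition always occurs eventually. An isolated unobservable transition can fire forever, so this tacitly excludes such transitions. By Lemma~\ref{lem:order}(2) it excludes no other bounded net. The exclusion is needed in each of statements 2)--4).

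\begin{example}
In Example~\ref{ex:net}, replace $t_2$ and $t_3$ by one isolated unobservable transition. The system is bounded and deadlock-free, and its $T_u$-induced subnet is acyclic. The only observation is $\eps$, with $\Est(\eps)=\{p_1,p_2\}$, and $B_o$ has no cycle. For $\Mc=\emptyset$ both weak properties hold, although the conditions in 2) and 4) fail. For $\Mc=\{p_1\}$ the condition in 3) holds vacuously, although $G$ is not periodically strongly C-detectable. \hfill$\diamond$
\end{example}

The excluded case is easy to decide directly. If $t\in T_u$ is isolated, every finite firing sequence can be continued by $ttt\cdots$, which freezes its observation. The sequence $ttt\cdots$ itself is vacuously $1$-settled, so $G$ is weakly C-detectable. A frozen sequence is $K$-recurrent for some $K$ iff its final observation is decisive. By Corollary~\ref{cor:marked}, $G$ is then periodically strongly (resp., periodically weakly) C-detectable iff every (resp., some) state of $B_o$ is marked.

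\section{Conclusions and Future Work}\label{sec:con}

For bounded LPN systems with an acyclic unobservable subnet, the four criteria of \cite{LTGS} follow from a topological order and the pigeonhole principle. The strong criterion uses deadlock-freeness, and the other three use the absence of isolated unobservable transitions. Acyclicity enters only through Lemma~\ref{lem:order}. A natural next step is to find classes of nets with unobservable cycles for which the two conclusions of that lemma still hold.

\end{document}
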